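# A sampling theorem for self-modeling warping functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves that are all observed at the same $m$ times usually cannot be recovered between those times. This article shows that they can be when the warping functions are self-modeling. The structural mean and the $q\ge2$ warping components are unknown and nonparametric, and the scores have an unknown distribution that fills a convex body. Call a stage of the process doubly covered if different individuals reach it at two different observation times. We assume that the design is nondegenerate and that the turning points of the mean are known in number, distinct in height and doubly covered. Then the mean, the warping functions and the individual curves are identifiable at all doubly covered stages, and the mean is not identifiable on any interval of other stages. The assumptions can hold with $m=q+2$, and identifiability can fail with $m=q+1$ times in general position. For fixed $m$, in a compact class of smoothness $r>2$, the identifiable part of the mean can be estimated consistently under Gaussian errors of unknown covariance. Under further regularity conditions, least squares recovers $n$ curves on compact sets of doubly covered stages with error $O\{\sigma+(\log n/n)^r\}$, for arbitrary errors of size $\sigma$. Apart from the logarithm, this could not be improved even if the warping functions were known.

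KEY WORDS: Common design; Curve registration; Identifiability; Time warping; Web geometry.

## 1 Introduction

Many samples of curves are recorded on a fixed schedule. In a growth study, for instance, all children are measured at the same $m$ ages, which we will call visits. More children can be recruited, but more visits can seldom be added. The features of interest, such as the pubertal peak of growth velocity, usually fall between visits. For ordinary functional data a larger sample does not solve this problem. Cai and Yuan (2011) showed that the minimax squared error for a mean with $r$ derivatives is then of order $n^{-1}+m^{-2r}$.

Time variability suggests a way out. Children of the same age are at different stages of development, so a single visit samples a whole range of stages. The difficulty is that the stages are not observed. If the warping functions are unrestricted, the structural mean is not identifiable on any interval (Section 3.1).

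Accordingly, the theory of registration has mostly required complete curves or increasingly fine grids; see Kneip and Gasser (1988), Kneip and Engel (1995), Bigot and Gendre (2013) and Chakraborty and Panaretos (2021). Likelihood methods (Rønn, 2001; Gervini and Gasser, 2005) can be used on a fixed grid, but they specify the family of warping functions in advance. Bendory et al. (2022) recover a signal beyond the resolution of the grid, for a finite-dimensional signal subject to cyclic shifts.

Gervini and Gasser (2004) proposed to learn the family from the data. Their warping functions have the form $w_i(u)=u+\sum_{k=1}^q s_{ik}\phi_k(u)$, with unknown components $\phi_k$. Their asymptotic theory has $m\to\infty$ and $n$ fixed, and they left aside the case $n\to\infty$ as intractable. They also remarked that their least squares criterion for raw data does not determine the mean at every point, and they suggested keeping $q<\sqrt m$.

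In this article we find what their model determines when $m$ is fixed and $n\to\infty$, with no parametric form for the mean, the components or the score distribution. Under the conditions of Section 2, the answer is a sampling criterion: an interval of stages can be recovered when the timing of each stage, across the population, straddles two visits (Theorem 1). On such intervals the mean can be estimated consistently from noisy data (Theorem 2). Moreover, any fit from a suitable smoothness class that is accurate at the visits is about as accurate between them (Theorem 3). The discretization error $m^{-r}$ is replaced by $(\log n/n)^r$.

The reason is particular to this model. The individuals who reach stage $u$ at visit $t_j$ are those with $u+s\cdot\phi(u)=t_j$, and this is a hyperplane in the space of scores. The $m$ visits thus rule that space with $m$ families of hyperplanes. Geometers call such a configuration a linear web. It is known that a local diffeomorphism of $\mathbb R^q$ that takes $q+2$ such families, in general position, to families of hyperplanes must be projective; see Blaschke and Bol (1938) for $q=2$, and Pirio (2008) and Goldberg and Lychagin (2008) for all $q$. One step of our proof is an adaptation of that result. What we add is its connection with registration, the passage from local to global, the two-visit criterion, and a stability inequality for finite samples. A related statistical result is that of Lyu and Fu (2022) on post-nonlinear mixtures, where the hyperplanes of each family are parallel and no question of interpolation arises.

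## 2 Self-modeling registration on a fixed grid

### 2.1 The model

Fix visits $0<t_1<\dots<t_m<1$. For a score vector $s\in\mathbb R^q$ let

$$w_s(u)=u+s\cdot\phi(u),\qquad F(s,t)=\mu(w_s^{-1}(t)),\qquad u,t\in[0,1].$$

Thus $w_s(u)$ is the time at which the individual reaches stage $u$, and $F(s,\cdot)$ is the individual's curve. The stage at visit $j$ is $u_j(s)=w_s^{-1}(t_j)$. The data are

$$x_i=X(s_i)+\varepsilon_i\in\mathbb R^m,\qquad X(s)=\big(\mu(u_1(s)),\dots,\mu(u_m(s))\big),\qquad i=1,\dots,n. \tag{1}$$

By a *model* we mean a triple $\theta=(\mu,\phi,S)$ with the following properties.

1. The set $S\subset\mathbb R^q$ is compact and convex, and its interior $\Omega$ contains $0$.
2. The functions $\mu:[0,1]\to\mathbb R$ and $\phi:[0,1]\to\mathbb R^q$ are continuous, and $C^2$ outside a finite set. The derivative $\mu'$ has finitely many zeros, $\phi(0)=\phi(1)=0$, and $w_s'$ is bounded below by a positive constant for $s\in S$.
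3. The map $X$ is one-to-one on $S$.

Property 3 says that the scores could be computed from error-free data if $\mu$ and $\phi$ were known. The true scores are i.i.d., with mean zero and support $S$. The interior local extrema of $\mu$ are called *turning points*.

Gervini and Gasser (2004) also multiply each curve by a factor $a_i\ne0$ of mean one. Suppose there is an additional visit at $t=0$ and $\mu(0)\neq0$. The error-free value there is $a_i\mu(0)$, which has mean $\mu(0)$, and dividing by it gives (1) with structural mean $\mu/\mu(0)$. Theorems 1 and 3 then apply to these ratios. We omit the factors from now on.

### 2.2 Visits, hyperplanes and landmarks

The stages seen at visit $j$ form the *window* $I_j=u_j(\Omega)$. The set of *doubly covered* stages is

$$D=\bigcup_{j\ne k}(I_j\cap I_k).$$

In other words, $u\in D$ when the range of timings $\{w_s(u):s\in\Omega\}$ contains two visits.

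The level sets of $u_j$ will be called *leaves*. The leaf through $s$ lies in a hyperplane with normal

$$f_j(s)=\phi(u_j(s)).$$

If $\phi(t_j)=0$, then $u_j\equiv t_j$ and the visit says nothing about the scores. Otherwise $f_j$ never vanishes. In that case $u_j$ is an open map on $\Omega$, because moving $s$ along $\pm f_j(s)$ moves $u_j$ in both directions.

We need two notions for a family of vectors $f_1,\dots,f_m\in\mathbb R^q$. The family is *redundant* if, for every line through the origin, the vectors outside that line span $\mathbb R^q$. This forces $q\ge2$. A family of nonzero vectors is *rigid* if every homogeneous quadratic map $\Gamma:\mathbb R^q\to\mathbb R^q$ such that

$$f_j\cdot y=0\ \Longrightarrow\ f_j\cdot\Gamma(y)=0,\qquad j=1,\dots,m, \tag{2}$$

has the form $\Gamma(y)=(c\cdot y)y$. Maps of that form always satisfy (2). So rigidity says that a finite linear system has maximal rank, and it persists under small perturbations.

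Our conditions on the true model are as follows.

**C1.** For all $j$, $\phi(t_j)\ne0$. The family $\{f_j(s)\}$ is redundant for every $s\in\Omega$ and rigid for at least one $s\in\Omega$.

**C2.** The turning points of $\mu$ have distinct heights and belong to $D$. The function $\phi$ takes two non-parallel values on $D$.

Condition C1 can be checked with the next result, proved in Appendix A.1.

**Proposition 1.** *For $q\ge2$, a family of nonzero vectors is rigid and redundant in each of these cases:*

*(a) it contains $q+2$ vectors of which any $q$ are linearly independent;*

*(b) for each $k<q$, it contains four pairwise non-parallel vectors in the plane of coordinates $k$ and $k+1$.*

Case (a) covers any $m\ge q+2$ visits when the components form a Chebyshev system on $(0,1)$, as $\phi_k(u)=\sin(k\pi u)$ do. If $\mu$ is also monotone, property 3 is automatic, since $s$ solves the linear equations $u_j+s\cdot\phi(u_j)=t_j$. Condition C2 then only asks that two windows overlap.

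Case (b) covers landmark registration. There the $\phi_k$ are triangles peaking at the mean landmarks. Between landmarks $k$ and $k+1$ only two components are nonzero, and their ratio is strictly monotone. So C1 holds if each individual has four visits strictly between each pair of consecutive landmarks.

### 2.3 Identifiability

**Theorem 1.** *Let $\theta$ satisfy C1 and C2, and let $s$ have mean zero and support $S$.*

*(a) Let $\tilde\theta$ be any model, with any number of components, such that $\tilde\mu$ has no more turning points than $\mu$. Let $\tilde s$ have mean zero and support $\tilde S$. Suppose that $\tilde X(\tilde s)$ and $X(s)$ have the same distribution. Then $\tilde q=q$, and there is an invertible linear map $A$ such that $\tilde s$ is distributed as $As$ and, for all $s\in S$,*

$$\tilde X(As)=X(s),\qquad \tilde\mu=\mu\ \text{ and }\ \tilde w_{As}=w_s\ \text{ on }\bar D.$$

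*In particular, the $m$ values of a curve determine that curve on all of $w_s(\bar D)$.*

*(b) For every open interval disjoint from $D$ there is a model with the same $S$, the same $X$ and the same number of turning points, whose structural mean differs from $\mu$ on that interval.*

Part (a) is proved in Appendix A.2 and part (b) in Section 3.1. The competing model need not satisfy C1 or C2, and its windows are not assumed to overlap. The bound on the number of turning points plays the part of the band limit in the classical sampling theorem. Section 3.3 shows that it cannot be dropped.

### 2.4 Consistency and rate of convergence

For estimation we use a compact class of models. Let $r>2$, and let $\|\cdot\|_r$ be the Hölder norm of order $r$; for integer $r$, the derivative of order $r-1$ is Lipschitz. Given $q$, $L$ and $K$, let $\mathcal F$ consist of the models with $q$ components and at most $L$ turning points such that

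$$\|\mu\|_r,\ \|\phi\|_r\le K,\qquad w_s'\ge K^{-1},\qquad |\mu'|+|\mu''|\ge K^{-1},$$

$$|X(s)-X(s')|\ge K^{-1}|s-s'|,\qquad \{|s|\le K^{-1}\}\subset S\subset\{|s|\le K\}.$$

This class is compact for $C^2$ convergence of $(\mu,\phi)$ and Hausdorff convergence of $S$. The bound $L$ passes to limits because all critical points are nondegenerate.

Suppose first that the $\varepsilon_i$ are i.i.d. $N(0,\Sigma)$ and independent of the scores. The covariance $\Sigma$ is unknown, with $\|\Sigma\|\le K$. Consider triples consisting of a model in $\mathcal F$, a mean-zero distribution on its score set, and such a covariance. Let $(\hat\theta,\hat G,\hat\Sigma)$ minimize the Prokhorov distance between the implied distribution of $x_1$ and the empirical distribution of the data.

**Theorem 2.** *Let $\theta\in\mathcal F$ satisfy C1 and C2 and have exactly $L$ turning points. Under these Gaussian errors, the following hold almost surely as $n\to\infty$ with $m$ fixed. The estimator $\hat\mu$ and its first two derivatives converge to those of $\mu$, uniformly on $\bar D$. The fitted distribution of the warping function, restricted to $\bar D$, converges weakly to the true one.*

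In particular, the heights and mean timings of the peaks are estimated consistently. The proof is in Appendix A.3.

For rates we need one more condition.

**C3.** The scores have a density on $S$ that is bounded above and away from zero. The set $S$ has only one supporting hyperplane at each boundary point. The family $\{\mu'(u_j(s))f_j(s)\}$ is redundant for every $s\in S$.

To see that the conditions are compatible, take smooth Chebyshev components and scores uniform on a small ball. If $\mu$ is smooth with $\mu'>0$, then C1–C3 hold, and $\theta\in\mathcal F$ for large $K$, for any $q+2$ visits of which two are close enough. If instead $\mu$ has nondegenerate critical points of distinct heights, the same is true for every sufficiently fine grid. Indeed, at most $L$ visits of an individual fall on turning points, which gives C3. Also, the functions $\{F(s,\cdot)-F(s',\cdot)\}/|s-s'|$ have a compact closure in $C[0,1]$ that excludes $0$, which gives the lower bound on $|X(s)-X(s')|$.

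As in Gervini and Gasser (2004), we center the warping functions at their sample mean. With $\bar s=n^{-1}\sum s_i$, write

$$\mu^\circ=\mu\circ w_{\bar s}^{-1},\qquad w_i^\circ=w_{s_i}\circ w_{\bar s}^{-1},\qquad F_i=F(s_i,\cdot).$$

The difference between $\mu^\circ$ and $\mu$ is ordinary sampling variation, of order $n^{-1/2}$. A *fit* is a model $\tilde\theta\in\mathcal F$ together with scores $\tilde s_1,\dots,\tilde s_n\in\tilde S$. We define $\tilde\mu^\circ$, $\tilde w_i^\circ$ and $\tilde F_i$ from a fit in the same way.

**Theorem 3.** *Let $\theta\in\mathcal F$ satisfy C1–C3 and have exactly $L$ turning points, and let $J\subset D$ be compact. For almost every sequence $s_1,s_2,\dots$ there is a finite $C$ such that, for all $n\ge2$ and all fits,*

$$\int_J(\tilde\mu^\circ-\mu^\circ)^2+\frac1n\sum_{i=1}^n\int_{w_{s_i}(J)}(\tilde F_i-F_i)^2+\min_{A\text{ affine}}\frac1n\sum_{i=1}^n|\tilde s_i-As_i|^2$$

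$$\le\ C\left[\frac1n\sum_{i=1}^n\sum_{j=1}^m\{\tilde F_i(t_j)-F_i(t_j)\}^2+\Big(\frac{\log n}{n}\Big)^{2r}\right]. \tag{3}$$

*If $J$ contains no turning point, the same bound holds for $n^{-1}\sum_i\int_J(\tilde w_i^\circ-w_i^\circ)^2$.*

The proof occupies Appendices A.4 and A.5. The set $J$ in (3) may contain the peaks. The exponent does not depend on $q$, although neighboring scores are at distance about $n^{-1/q}$ from each other.

Now let the errors in (1) be arbitrary, and put $\sigma^2=n^{-1}\sum|\varepsilon_i|^2$. They may be dependent or biased, and they may include amplitude variation that the model omits. A least squares fit minimizes $\sum_i|x_i-\tilde X(\tilde s_i)|^2$ over all fits. Up to weights, this is criterion (7) of Gervini and Gasser (2004). The truth is one of the candidates, so the first term in the brackets of (3) is at most $4\sigma^2$.

**Corollary.** *Under the conditions of Theorem 3, the root mean squared errors in (3) of any least squares fit are almost surely $O\{\sigma+(\log n/n)^r\}$.*

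## 3 Examples: what cannot be recovered

### 3.1 Stages that are not doubly covered

We prove Theorem 1(b). An open interval disjoint from $D$ contains a compact interval $E$ on which $\mu$ and $\phi$ are $C^2$ and $\mu'\ne0$, and which meets at most one closed window. Let $j$ be the index of that window, or any index if there is none. Take a smooth bump $\chi$ supported in $E$ and a small $\kappa\ne0$, and put

$$W_s(u)=w_s(u)+\kappa\chi(u)\{w_s(u)-t_j\}.$$

This function is increasing in $u$ and affine in $s$, and $W_s(u_k(s))=t_k$ for every $k$. Hence $\tilde w_s=W_s\circ W_0^{-1}$ and $\tilde\mu=\mu\circ W_0^{-1}$ define a model with $\tilde X=X$. Since $W_0$ maps $E$ onto itself and is not the identity there, $\tilde\mu\neq\mu$ on $E$. This completes the proof.

If competing warping functions are unrestricted, we can use the perturbation $\kappa\chi\prod_k(w_s-t_k)^2$ instead, and replace $W_0$ by the expectation of $W_s$. This works inside $D$ as well, so the mean is then not identifiable on any interval.

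### 3.2 One visit fewer

**Proposition 2.** *For every $q\ge2$ there is a model with $m=q+1$ visits and increasing $\mu$ such that C2 holds, any $q$ of the vectors $f_j(s)$ are linearly independent for every $s$, and the conclusion of Theorem 1(a) fails.*

*Proof.* Fix $t_1,t_3,\dots,t_{q+1}$ and let $t_2=t_1+h$, with $h$ small. Put $\psi(y)=(e^{\kappa y}-1)/\kappa$, with $\psi(y)=y$ when $\kappa=0$. For a parameter $\omega=(a,b,\tau_1,\dots,\tau_{q-2})$ set

$$V(y)=a+b\,\psi(y-t_1),\qquad \tau_0=t_1,\qquad \tau_{q-1}=t_2,\qquad p_k=V^{-1}(\tau_k).$$

For $|y|\le10h$ and $k=1,\dots,q-1$, define $W_\omega(t_1+y)=V(t_1+y)$ and

$$W_\omega(t_{k+2}+y)=t_{k+2}+V(p_{k-1}+y)-\tau_k=t_{k+2}+\tau_{k-1}-\tau_k+\{b+\kappa(\tau_{k-1}-a)\}\psi(y).$$

Interpolate linearly elsewhere, with $W_\omega(0)=0$ and $W_\omega(1)=1$. Then $W_\omega$ is affine in $\omega$. Let $B$ be the ball of radius $2h$ about $(t_1,1,t_1,\dots,t_1)$. For small $\kappa$ and $\omega$ near $B$, the function $W_\omega$ is increasing and $|p_k-t_1|<5h$.

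Given a distribution of $\omega$ with mean $\bar\omega$, put $s=\omega-\bar\omega$, $\mu=W_{\bar\omega}^{-1}$ and $w_s=W_\omega\circ\mu$. The curves are the functions $W_\omega^{-1}$, so

$$X=(p_0,\ p_{q-1},\ t_3+p_1-p_0,\ \dots,\ t_{q+1}+p_{q-1}-p_{q-2}).$$

The map $\omega\mapsto p=(p_0,\dots,p_{q-1})$ is a diffeomorphism that depends smoothly on $\kappa$. Any $q$ entries of $X$ are affine coordinates for $p$, which gives the asserted linear independence.

For $\kappa=0$ take $\omega$ uniform on $B$. Then $t_1\in I_1\cap I_2$, and near $t_1$ we have $\mu(u)=u$ and $\phi(u)=(1,u-t_1,0,\dots,0)$. So C2 holds. For small $\kappa\ne0$ keep the same distribution of $p$, and hence of $X$. The support of $\omega$ is the image of $B$ under a map that is $C^2$-close to the identity, so it is convex. We therefore have a second model with an increasing mean. That mean is logarithmic near $t_1$ instead of linear. ∎

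### 3.3 Aliasing

Without a bound on the number of turning points, every model has an alias. For small $\kappa>0$, the maps $\psi_j(u)=t_j+\kappa(u-t_j)$ send $[0,1]$ onto disjoint intervals. On the $j$th of these put $\tilde w_s=\psi_j\circ w_s\circ\psi_j^{-1}$ and $\tilde\mu=\mu\circ\psi_j^{-1}$. Elsewhere let $\tilde w_s$ be the identity, and extend $\tilde\mu$ by a broken line with nonzero slopes. Then $\tilde X=X$.

With a single component, aliasing can occur however many visits there are. Let $t_j=j/(m+1)$, let $\phi=1$ on a neighborhood of all the closed windows, and let $s$ be symmetrically distributed. Put $\psi(u)=u+\kappa\sin\{2\pi(m+1)u\}$, with $\kappa$ small. Then $\psi(t_j-s)=t_j-\psi(s)$, so the mean $\mu\circ\psi^{-1}$ and the score $\psi(s)$ give the same data. In this sense, richer time variability makes the mean easier to identify.

### 3.4 The rate

Suppose that $J$ has nonempty interior and that $\theta$ belongs to the class $\mathcal F$ defined with some $K'<K$. Keep the true warping functions, and perturb $\mu$ on a compact interval in the interior of $J$ where $\mu'\ne0$.

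Divide this interval into $2nm$ equal cells. At least half of them have none of the stages $u_j(s_i)$ in their interior. Add a smooth bump of height $cn^{-r}$ on each such cell. For small $c$ the new model is in $\mathcal F$, and it gives exactly the same data. Likewise, for $\sigma\le1$, a single bump of height $c\sigma$ on the whole interval can be absorbed into errors of size at most $\sigma$.

So for large $n$ the data cannot distinguish two means whose distance on $J$ is of order $\sigma+n^{-r}$, even if the warping functions are known. For arbitrary errors, the Corollary is therefore sharp up to the logarithm.

## 4 Discussion

Self-modeling warping functions were introduced to reduce overfitting by combining data across individuals. Our results show that combining data does more than this. It determines the curves at times when nobody was measured, with a resolution that improves with the number of individuals. For the design of a study, Theorem 1 suggests spacing the visits according to the variability in timing of a feature, so that its range of timings contains two visits.

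Several limitations remain. The estimators use the true $q$ and $L$, and they are defined as global minimizers. The constant in Theorem 3 comes from a compactness argument, and depends on the true model and on the sequence of scores. For Gaussian errors of fixed size we have proved consistency but have not found the optimal rate. Finally, amplitude variation other than a scale factor is treated here as error.

## A Appendix

Throughout, let $z(s)=(1,s)$ and $\ell_j(u)=(u-t_j,\phi(u))$, both in $\mathbb R^{q+1}$. Then $\ell_j(u)\cdot z(s)=w_s(u)-t_j$, so $\ell_j(u)$ gives the equation of the leaf $\{u_j=u\}$.

### A.1 Rigid families

Redundancy is clear in both cases of Proposition 1. Let $\Gamma$ satisfy (2).

In case (a), choose coordinates in which $q$ of the functionals are $y_1,\dots,y_q$. Then $\Gamma_a(y)=y_a\sum_bc_{ab}y_b$. In particular $\Gamma$ maps the plane of coordinates $a$ and $b$ into itself. On that plane the cubic $y_a\Gamma_b-y_b\Gamma_a$ vanishes on four distinct lines: the two axes and the kernels of the two remaining functionals. So it vanishes on the plane, which gives $c_{ab}=c_{bb}$. Hence $\Gamma(y)=(\sum_bc_{bb}y_b)y$.

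In case (b), the cubic $y_k\Gamma_{k+1}-y_{k+1}\Gamma_k$ vanishes on four distinct hyperplanes, so it is zero. Thus $\Gamma_k/y_k=\Gamma_{k+1}/y_{k+1}$ is a linear form, the same for all $k$. ∎

### A.2 Identifiability

We prove a more general statement, which is needed later.

**Proposition 3.** *Let $\theta$ satisfy C1 and C2. Let $\tilde\theta$ have $q$ components and no more turning points than $\theta$, and suppose $X(S)\subset\tilde X(\tilde S)$. Then there are an invertible affine map $A$ and a function $H$ on $\bigcup_jI_j$, continuous and strictly monotone on each window, such that*

$$\tilde X\circ A=X\ \text{ on }S,\qquad \tilde u_j\circ A=H\circ u_j\ \text{ on }\Omega,\qquad \tilde\mu\circ H=\mu .$$

*If $P$ is the matrix with $Pz(s)=z(As)$, then*

$$P^\top\tilde\ell_j(H(u))=\lambda_j(u)\,\ell_j(u),\qquad \lambda_j(u)\ne0,\qquad u\in I_j. \tag{4}$$

*Finally,*

$$\tilde w_{As}(H(u))=w_s(u),\qquad u\in D,\ s\in S. \tag{5}$$

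*Step 1: leaves go to leaves.* The map $\Psi=\tilde X^{-1}\circ X$ is continuous and one-to-one. By invariance of domain it is open on $\Omega$. On the convex set $\{u_j=u\}\cap\Omega$, the continuous function $\tilde u_j\circ\Psi$ takes values in the finite set $\tilde\mu^{-1}(\mu(u))$. So it equals a constant $H_j(u)$, and $\tilde\mu\circ H_j=\mu$.

Since $u_j$ is open, $H_j$ is continuous. The function $\tilde u_j$ is not constant, so it is open on $\tilde\Omega$, and therefore $H_j$ is open. A continuous open function on an interval is strictly monotone. Consequently $u\in I_j$ is a turning point of $\mu$ if and only if $H_j(u)$ is one of $\tilde\mu$.

*Step 2: the windows fit together.* Each turning point $c$ of $\mu$ lies in a window, so $\tilde\mu$ has a turning point $\tilde c$ of the same height. These heights are distinct, and $\tilde\mu$ has no more turning points than $\mu$. Hence $c\mapsto\tilde c$ is a bijection, and $H_j(u)=\tilde c$ if and only if $u=c$.

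It follows that the signs of $c-u$ and $\tilde c-H_j(u)$ either agree throughout $I_j$ or are opposite throughout $I_j$. Since $c\in D$, there are $k\ne j$ and $s\in\Omega$ with $u_k(s)=c$. Then $w_s(c)=\tilde w_{\Psi(s)}(\tilde c)=t_k$, so at $u=u_j(s)$ both signs are that of $t_k-t_j$. Therefore the signs agree.

For $u\in I_j\cap I_k$, the points $H_j(u)$ and $H_k(u)$ thus lie in the same monotone piece of $\tilde\mu$. They have the same height, so they coincide. The $H_j$ are therefore restrictions of a single function $H$.

*Step 3: $\Psi$ is projective on a ball.* This step adapts the uniqueness theorem for linear webs cited in the Introduction. Rigidity holds on an open set. After removing finitely many hyperplanes, we find a ball in this set on which $\mu,\phi$ are $C^2$ at every $u_j(s)$, the functions $\tilde\mu,\tilde\phi$ are $C^2$ at every $H(u_j(s))$, and $\mu'$ and $\tilde\mu'$ are nonzero at those points. On the corresponding intervals $H$ is a $C^2$ diffeomorphism.

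Since $\nabla u_j=-f_j/w_s'(u_j)$, some $q$ of the functions $u_j$ are local coordinates. The equations $u_j\circ\Psi^{-1}=H^{-1}\circ\tilde u_j$ then show that $\Psi^{-1}$ is $C^2$. Its image is open, so by Sard's theorem its Jacobian is nonzero somewhere. Thus $\Psi$ is a $C^2$ diffeomorphism on a smaller ball.

Fix $s$ in this ball and write $\tilde f_j=\tilde\phi(H(u_j(s)))\ne0$. If $f_j(s)\cdot y=0$, the line through $s$ with direction $y$ lies in a leaf, so $\tilde f_j\cdot\Psi$ is constant along it. Differentiating gives

$$\tilde f_j\cdot \Psi'(s)y=0,\qquad \tilde f_j\cdot \Psi''(s)(y,y)=0.$$

By the first equation, $\Psi'(s)^\top\tilde f_j$ is a nonzero multiple of $f_j(s)$. By the second, $\Gamma(y)=\Psi'(s)^{-1}\Psi''(s)(y,y)$ satisfies (2). Rigidity makes $\Psi''(s)(y,y)$ parallel to $\Psi'(s)y$ for every $y$. So $\Psi$ takes every segment in the ball into a line.

We now use the local fundamental theorem of projective geometry (Shiffman, 1995). It states that a continuous one-to-one map of an open ball of $\mathbb R^q$, $q\ge2$, into $\mathbb R^q$ that takes segments into lines is projective. Hence there is an invertible matrix $P$ such that $z(\Psi(s))$ is proportional to $Pz(s)$ on the ball.

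*Step 4: continuation.* We use the following elementary principle.

(★) *If a nonempty open set $O\subset\Omega$ contains $\partial B\cap\Omega$ for every open ball $B\subset O$, then $O=\Omega$.*

Otherwise some point of $O$ would be closer to $\Omega\setminus O$ than to $\partial\Omega$. The largest ball in $O$ about that point would then touch $\Omega\setminus O$.

Let $O$ be the interior of the set where $z(\Psi(s))$ is proportional to $Pz(s)$. If the leaf $\{u_j=u\}$ meets $O$, then $P^\top\tilde\ell_j(H(u))$ annihilates $z(s)$ on an open piece of that leaf. So (4) holds for $(j,u)$.

Let $B\subset O$ be a ball and let $p\in\partial B\cap\Omega$. The leaves through $p$ that are not tangent to $B$ meet $B$, and by redundancy their normals span $\mathbb R^q$. Both facts remain true, for the same indices $j$, at all $s$ near $p$. The vectors $\ell_j(u_j(s))$ then have rank $q$, and by (4) they annihilate both $z(s)$ and $P^{-1}z(\Psi(s))$. Hence $p\in O$. By (★), $O=\Omega$, and (4) holds on every window.

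*Step 5: two visits fix the time scale.* Write $(b_0,b)$ for the first row of $P$, with $b\in\mathbb R^q$. For $u\in I_j\cap I_k$, subtracting two instances of (4) gives

$$(t_k-t_j)(b_0,b)=\lambda_j(u)\ell_j(u)-\lambda_k(u)\ell_k(u). \tag{6}$$

The last $q$ coordinates read $(t_k-t_j)b=(\lambda_j-\lambda_k)\phi(u)$. By C2 this forces $b=0$. So $\Psi$ is an affine map $A$, and we rescale $P$ so that $b_0=1$. Now (6) gives first $\lambda_j=\lambda_k$ and then $\lambda_j=1$. Multiplying (4) by $z(s)$ yields (5). ∎

*Proof of Theorem 1(a).* The common support $X(S)=\tilde X(\tilde S)$ is homeomorphic to both $S$ and $\tilde S$, so $\tilde q=q$. By Proposition 3, $\tilde s$ is distributed as $As$. Both scores have mean zero, so $A$ is linear. Taking $s=0$ in (5) gives $H(u)=u$ on $D$. The conclusions follow on $D$, and on $\bar D$ by continuity. ∎

### A.3 Consistency

The set of triples is compact, and the implied distribution of $x_1$ depends continuously on the triple. The empirical distribution converges almost surely to the true one. So every limit point $(\tilde\theta,\tilde G,\tilde\Sigma)$ of the estimators implies the true distribution of $x_1$.

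Since $X$ is bounded, $\log\mathbb E\exp(y\cdot x_1)=y^\top\Sigma y/2+O(|y|)$ as $|y|\to\infty$. Hence $\tilde\Sigma=\Sigma$. Dividing characteristic functions shows that $\tilde X(\tilde s)$, with $\tilde s\sim\tilde G$, is distributed as $X(s)$. In particular $X(S)\subset\tilde X(\tilde S)$, and Proposition 3 applies. As above, $A$ is linear and $H$ is the identity on $D$. Every limit point therefore has the true mean and the true distribution of warping functions on $\bar D$. Since convergence in $\mathcal F$ is $C^2$ convergence, Theorem 2 follows. ∎

### A.4 Two linear inequalities

From now on the conditions of Theorem 3 hold. We write $\rho=(\log n/n)^r$ and $\|g\|_n^2=n^{-1}\sum_i|g(s_i)|^2$. Norms without a subscript are $L^2$ norms.

The first lemma passes between the sample and the population. Its method is that of Cohen, Davenport and Leviatan (2013).

**Lemma 1.** *Let $d$ range over $k$-tuples of bounded measurable functions, each defined on a fixed compact interval. Let $T$ be a linear map taking $d$ to a measurable vector function on $S$, with $\sup|Td|\le C\sup|d|$ and $\|Td\|\asymp\|d\|$. Then there is a $C'$ such that almost surely, for all large $n$ and all $d$,*

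$$\|d\|\le C'(\|Td\|_n+\rho\|d\|_r),\qquad \|Td\|_n\le C'(\|d\|+\rho\|d\|_r).$$

*Proof.* Consider tuples $p$ of piecewise polynomials of degree less than $r$, on uniform partitions with mesh of order $h$. They form a space of dimension $N=O(1/h)$, and

$$\sup|Tp|^2\le Ch^{-1}\|p\|^2\le R\;\mathbb E|Tp(s_1)|^2,\qquad R=O(1/h).$$

Take a basis that is orthonormal for the form $\mathbb E|Tp(s_1)|^2$. The forms $p\mapsto|Tp(s_i)|^2$ are then i.i.d. positive semidefinite matrices with identity mean and norm at most $R$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), their average has all eigenvalues in $[1/2,2]$, except with probability at most $2N\exp\{-n/(8R)\}$.

These probabilities are summable if $h$ is a large multiple of $\log n/n$. So eventually $\|Tp\|_n\asymp\|p\|$ for all $p$. To finish, approximate $d$ by a $p$ with $\sup|d-p|\le Ch^r\|d\|_r$. ∎

We will check the condition $\|Td\|\asymp\|d\|$ leaf by leaf. Since $|\nabla u_j|$ is bounded above and away from zero, the coarea formula shows that integrating over $S$ is equivalent, up to constants, to integrating over each leaf and then over $u$. This gives two basic operators for a compact interval $E\subset I_j$:

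$$Td=\mathbf 1\{u_j\in E\}\,d(u_j), \tag{7}$$

$$T\delta=\mathbf 1\{s\in V,\ u_j\in E\}\ \delta(u_j)\cdot z,\qquad\text{where }\delta(u)\perp\ell_j(u). \tag{8}$$

In (8) we require that $V\subset S$ contain a $(q-1)$-dimensional disc of fixed radius in almost every leaf with $u\in E$. A vector that annihilates $z$ on such a disc is a multiple of $\ell_j(u)$. By compactness, the integral of $(\delta\cdot z)^2$ over the disc is therefore at least a constant times $|\delta|^2$. To apply Lemma 1, we express $\delta$ in an orthonormal frame of $\ell_j^\perp$ with finite Hölder norm.

The second lemma is a quantitative form of rigidity. Choose $s^*\in\Omega$ at which the $f_j$ are rigid and all $\mu'(u_j)$ are nonzero. Let $\mathcal J$ contain one index for each direction among the $f_j(s^*)$. On a small ball $B_0\subset\Omega$ about $s^*$, the vectors $f_j$, $j\in\mathcal J$, are rigid and pairwise non-parallel, they span $\mathbb R^q$ after any one is deleted, and $\mu'(u_j)\ne0$.

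For a smaller concentric ball $B$, put

$$E_j=u_j(\bar B),\qquad Q=\{s\in S:\ u_j(s)\in\operatorname{int}E_j\text{ for all }j\in\mathcal J\}.$$

The set $Q$ is convex and contains $B$. The identity $f_j(s)\cdot(s-s^*)=t_j-w_{s^*}(u_j(s))$ shows that $\bar Q\subset B_0$ if $B$ is small enough.

Each leaf $\{u_j=u\}$ with $u\in E_j$ has a point in $\bar B$ at which every other $u_k$, $k\in\mathcal J$, is interior to $E_k$. For interior $u$, take a point of $B$. For an endpoint $u$, the leaf is tangent to $B$, and no other leaf is tangent at the same point. By compactness, $V=Q$ and $E=E_j$ meet the requirement in (8).

Let $\mathcal H$ be the space of tuples $\delta=(\delta_j)_{j\in\mathcal J}$ with $\delta_j\in L^2(E_j;\mathbb R^{q+1})$ and $\delta_j\perp\ell_j$. Let $N(s)$ be the orthogonal projection of $\mathbb R^{\mathcal J}$ whose kernel is $\{(f_j(s)\cdot\xi)_j:\xi\in\mathbb R^q\}$. Define

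$$\mathcal L\delta(s)=N(s)\big(\delta_j(u_j(s))\cdot z(s)\big)_{j\in\mathcal J},\qquad s\in Q.$$

For a square matrix $M$ of order $q+1$, let $\Lambda M\in\mathcal H$ have as its $j$th entry the component of $M^\top\ell_j$ orthogonal to $\ell_j$.

**Lemma 2.** *The kernel of $\mathcal L$ is contained in the range of $\Lambda$. If $\Pi$ is the orthogonal projection onto this kernel, then $\|\delta-\Pi\delta\|\le C\|\mathcal L\delta\|$ for all $\delta\in\mathcal H$.*

*Proof.* Suppose $\mathcal L\delta=0$. Then there is a $\xi\in L^2(Q;\mathbb R^q)$ with

$$f_j\cdot\xi=\delta_j(u_j)\cdot z,\qquad j\in\mathcal J.$$

Let $y(u)\perp\phi(u)$ be a $C^2$ function, and put $\partial=y(u_j)\cdot\nabla$. This operator annihilates functions of $u_j$. Hence

$$f_j\cdot\xi''(y,y)=\partial^2(f_j\cdot\xi)=\partial^2\{\delta_j(u_j)\cdot z\}=0. \tag{9}$$

The first and last equalities are immediate for smooth $\xi$ and $\delta_j$. They extend by density to identities in $H^{-2}_{\rm loc}(Q)$, a space on which multiplication by $C^2$ functions is continuous.

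For each $j$, let $y$ run through a basis of $\phi(u)^\perp$ and its pairwise sums. Then (9) becomes a finite system $R(s)\xi''=0$ with $C^2$ coefficients. By rigidity, the kernel of $R(s)$ is the fixed space $\mathcal E$ of quadratic maps $(c\cdot y)y$. The rank of $R(s)$ is constant, so its pseudoinverse is $C^2$. Multiplying by the pseudoinverse shows that $\xi''$ takes values in $\mathcal E$. This condition has constant coefficients, so it is preserved by mollification.

For a smooth solution, write $\xi''(y,y)=2\{c(s)\cdot y\}y$. For $a\ne b$ we have

$$\partial_a^2\xi_b=0,\qquad \partial_a\partial_b\xi_b=c_a,\qquad \partial_b^2\xi_b=2c_b.$$

These give $\partial_ac_a=0$ and $\partial_bc_a=2\partial_ac_b$. Exchanging $a$ and $b$ gives $\partial_bc_a=0$, so $c$ is constant. Therefore $\xi(s)=\xi_0+Gs+(c\cdot s)s$ for a vector $\xi_0$ and a matrix $G$. These fields form a finite-dimensional space, so the original $\xi$ also has this form.

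Define $M$ by $Mz(s)=(-c\cdot s,\ \xi_0+Gs)$. On the leaf $\{u_j=u\}$ we have $f_j\cdot s=t_j-u$, and so $\delta_j\cdot z=f_j\cdot\xi=\ell_j\cdot Mz$. Hence $\delta=\Lambda M$, which proves the first claim.

For the inequality we use a compactness argument familiar from additive models (Breiman and Friedman, 1985). If it fails, there are unit vectors $\delta$, orthogonal to the kernel, with $\mathcal L\delta\to0$. Any weak limit point lies both in the kernel and in its orthogonal complement, so $\delta\to0$ weakly.

Expand $\|\mathcal L\delta\|^2$ as a sum over pairs $(j,k)$. For $j\ne k$, the map $(u_j,u_k)$ is a submersion near $\bar Q$, so it carries Lebesgue measure on $Q$ to a measure with bounded density. The $(j,k)$ term is therefore a bilinear form in $(\delta_j,\delta_k)$ with a bounded kernel. Such a form is compact, so this term tends to zero.

The diagonal entries of $N(s)$ are bounded away from zero on $\bar Q$, because the $f_k$ with $k\ne j$ span $\mathbb R^q$. By (8), the diagonal terms add up to at least a positive constant times $\|\delta\|^2$. This contradicts $\mathcal L\delta\to0$. ∎

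### A.5 Stability

We will apply Lemma 1 only to a countable family of operators that depends on $\theta$ alone. For this purpose, the auxiliary balls and intervals chosen below are taken to be rational. Fix a sequence of scores for which all these applications are valid, $\bar s\to0$, and every ball in $\Omega$ receives a positive limiting fraction of the scores. Almost every sequence qualifies.

For a fit, put

$$e_i=|\tilde X(\tilde s_i)-X(s_i)|,\qquad \epsilon=\Big(n^{-1}\sum_ie_i^2\Big)^{1/2}+\rho.$$

The errors to be bounded in Theorem 3 are uniformly bounded over all fits. So if the theorem fails, there is a sequence of sample sizes and fits with $\epsilon\to0$ along which the ratio of one of these errors to $\epsilon^2$ tends to infinity. Necessarily $n\to\infty$, and we may assume that $\tilde\theta\to\theta^\infty\in\mathcal F$. We will show that all the errors are $O(\epsilon^2)$, a contradiction. The symbols $O$ and $o$ refer to this sequence and are uniform in $i$.

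*Step 1: linearization.* Every ball in $\Omega$ contains scores $s_i$ with $e_i\to0$. Hence $X(S)\subset X^\infty(S^\infty)$. Let $A_\infty$, $P_\infty$ and $H$ be given by Proposition 3 for $\theta^\infty$.

Call the pair $(j,u)$ *regular* if $u\in I_j$ and $\mu'(u)\ne0$. Let $E$ be a compact interval of such $u$. Then $H(E)$ contains no turning point of $\mu^\infty$. So the derivative of $\mu^\infty$ is bounded away from zero on some open interval $U\supset H(E)$. The function $\tilde H=(\tilde\mu|_U)^{-1}\circ\mu$ is therefore eventually defined on $E$. It is bounded in $\|\cdot\|_r$ and tends uniformly to $H$. The functions obtained from different intervals or visits eventually agree on overlaps.

For $P$ near $P_\infty$, relation (4) allows us to define $\tilde\lambda_j$ and $\delta_j$ on $E$ by

$$P^\top\tilde\ell_j(\tilde H(u))=\tilde\lambda_j(u)\{\ell_j(u)+\delta_j(u)\},\qquad \delta_j(u)\perp\ell_j(u). \tag{10}$$

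In Step 2 we choose $P$ so that $P\to P_\infty$. Then $|\tilde\lambda_j|$ is bounded above and away from zero, $\|\delta_j\|_r=O(1)$, and $\sup|\delta_j|\to0$. Define $\xi_i$ by requiring $Pz(s_i+\xi_i)$ to be proportional to $z(\tilde s_i)$. The $\xi_i$ are bounded, and the proportionality factors tend to one.

We claim that

$$\tilde u_j(\tilde s_i)-\tilde H(u_j(s_i))=O(e_i)\qquad\text{whenever }u_j(s_i)\in E.$$

There is an $e^*>0$ such that, eventually, $e_i\le e^*$ implies $\tilde u_j(\tilde s_i)\in U$. Otherwise we could pass to a limit $(s,\tilde s)$ with $u_j(s)\in E$, $X^\infty(\tilde s)=X(s)$ and $u_j^\infty(\tilde s)\notin U$. This is impossible, because then $\tilde s=A_\infty s$ and $u^\infty_j(\tilde s)\in H(E)$. For $e_i\le e^*$ the claim follows from the mean value theorem, and for $e_i>e^*$ it is trivial.

The claim gives $\tilde\ell_j(\tilde H(u_j(s_i)))\cdot z(\tilde s_i)=O(e_i)$. By (10),

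$$f_j(s_i)\cdot\xi_i+\delta_j(u_j(s_i))\cdot z(s_i)=O(e_i)+o(1)|\xi_i|. \tag{11}$$

No derivative of $\delta_j$ appears in the remainder. This is why no smoothness is lost in the rate.

*Step 2: the estimate on $Q$.* Use the intervals $E_j$ of Lemma 2, so that (10) defines an element $\delta=\delta(P)$ of $\mathcal H$. Fix a small $\eta>0$. Let $P$ minimize $\|\delta(P)\|+\eta|P-P_\infty|$ over a small closed ball about $P_\infty$. Comparison with $P_\infty$ shows that $P\to P_\infty$.

By Lemma 2, $\Pi\delta=\Lambda M$ for some $M$ with $|M|\le C\|\delta\|$. From (10),

$$\|\delta(P-PM)-(\delta-\Lambda M)\|=O(\|\delta\|^2).$$

Minimality now gives $\|\delta\|\le\|\delta-\Pi\delta\|+O(\|\delta\|^2)+C\eta\|\delta\|$, with $C$ independent of $\eta$. For small $\eta$ we conclude that eventually $\|\delta\|\le2\|\delta-\Pi\delta\|$.

By Lemma 2, Lemma 1 applies to $Td=(\mathbf 1_Q\mathcal Ld,\Pi d)$, where $\Pi d$ is viewed as a constant vector of coordinates. Take $d=\delta-\Pi\delta$, which is bounded in $\|\cdot\|_r$. This gives

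$$\|\delta\|\le C(\|\mathbf 1_Q\mathcal L\delta\|_n+\rho).$$

For $s_i\in Q$ the $f_j(s_i)$ span $\mathbb R^q$, so (11) gives $|\xi_i|\le C\{e_i+\sum_j|\delta_j(u_j(s_i))|\}$. Applying $N(s_i)$ to (11) then gives

$$|\mathcal L\delta(s_i)|\le Ce_i+o(1)\sum_{j\in\mathcal J}|\delta_j(u_j(s_i))|.$$

By Lemma 1 for (7), $\|\delta\|\le C\epsilon+o(1)\|\delta\|$. Thus $\|\delta\|=O(\epsilon)$.

*Step 3: continuation.* Keep this $P$. Call a regular pair $(j,u)$ *controlled* if $\delta_j$ has $L^2$ norm $O(\epsilon)$ on some neighborhood of $u$. Call a point $p\in S$ *controlled* if $n^{-1}\sum_{s_i\in V}|\xi_i|^2=O(\epsilon^2)$ for some neighborhood $V$ of $p$. Equation (11) and Lemma 1 give two implications.

- If the $f_j(p)$ for which $(j,u_j(p))$ is controlled span $\mathbb R^q$, then $p$ is controlled. To see this, solve (11) for $\xi_i$ and use (7).
- If $p\in\Omega$ is controlled, then so is every regular pair $(j,u_j(p))$. To see this, use (8) with a small ball $V$ containing $p$ and a much smaller interval $E$ about $u_j(p)$.

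The controlled points of $\Omega$ form an open set, which contains $s^*$ by Step 2. Let $p\in\Omega$ lie on the boundary of a ball of controlled points. The regular leaves through $p$ that are not tangent to the ball meet it, so they are controlled. By C3 their normals span $\mathbb R^q$, so $p$ is controlled. By (★), all of $\Omega$ is controlled.

If $p\in\partial S$, every leaf through $p$ meets $\Omega$, unless it lies in the unique supporting hyperplane at $p$. So C3 shows in the same way that $p$ is controlled. Since $S$ is compact, $n^{-1}\sum_i|\xi_i|^2=O(\epsilon^2)$. Moreover, every regular pair is controlled.

*Step 4: the scores.* Let $(b_0,b)$ be the first row of $P$. For $u\in I_j\cap I_k$ with $\mu'(u)\neq0$, subtracting two instances of (10) gives

$$(t_k-t_j)b=\{\tilde\lambda_j(u)-\tilde\lambda_k(u)\}\phi(u)+O(|\delta_j(u)|+|\delta_k(u)|).$$

Every fixed interval of such $u$ contains a point at which the remainder is $O(\epsilon)$. By C2 there are two such intervals, possibly for different pairs of visits, on which the directions of $\phi$ are separated. Hence $b=O(\epsilon)$. Let $A$ be the affine map obtained from $P$ by replacing $b$ with zero. Then $A\to A_\infty$ and

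$$n^{-1}\sum_i|\tilde s_i-As_i|^2=O(\epsilon^2). \tag{12}$$

*Step 5: between the visits.* For $s\in S$, the point $As$ is within $o(1)$ of $\tilde S$. So $W_s=\tilde w_{As}$ eventually has derivative at least $1/(2K)$. Define $\alpha$ and $\beta$ by

$$\tilde\mu\circ W_0^{-1}=\mu+\alpha,\qquad W_s\circ W_0^{-1}=w_s+s\cdot\beta.$$

These functions are bounded in $\|\cdot\|_r$. By Proposition 3 they tend to zero in $C^2$ on compact subsets of $D$. Put $\Delta(s,u)=\tilde F(As,w_s(u))-\mu(u)$. Taylor's theorem gives

$$\Delta(s,u)=\alpha(u)-\frac{(\mu+\alpha)'(u)\;s\cdot\beta(u)}{w_s'(u)+s\cdot\beta'(u)}+O(|\beta(u)|^2).$$

Let $E\subset I_j\cap I_k$, $j\ne k$, be a compact interval that contains either no turning point, or exactly one turning point $c$ in its interior.

- In the first case put $g=\mu'$ and $\gamma=\beta$.
- In the second case $(\mu+\alpha)'$ has a zero $c'\to c$. Put $g(u)=\mu'(u)/(u-c)$ and $\gamma(u)=(u-c')\beta(u)$. By $C^2$ convergence, $(\mu+\alpha)'(u)/(u-c')\to g(u)$ uniformly on $E$.

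In both cases $g$ is continuous and never zero on $E$, $\|\gamma\|_r=O(1)$, and

$$\Delta(s,u)=\alpha(u)-\frac{g(u)\,s\cdot\gamma(u)}{w_s'(u)}+o(1)|\gamma(u)|+O(|\beta(u)|^2). \tag{13}$$

The quadratic term is negligible even at a peak, in the sense that on $E$

$$\big\||\beta|^2\big\|=o(1)\|\gamma\|. \tag{14}$$

This is clear in the first case. In the second, take a smooth cutoff $0\le\chi\le1$ that equals one near $c$ and vanishes at the ends of $E$. Integration by parts gives

$$\int_E\chi^2|\beta|^4=-\int_E(u-c')(\chi^2|\beta|^4)'\le C\sup_E(|\beta|+|\beta'|)\;\|\gamma\|\;\big\|\chi|\beta|^2\big\|.$$

Also $(1-\chi)|\beta|^2=o(1)|\gamma|$. Together these prove (14).

Now consider the operator

$$T(\alpha,\gamma)=\Big(\mathbf 1\{u_l\in E\}\Big[\alpha(u_l)-\frac{g(u_l)\,s\cdot\gamma(u_l)}{w_s'(u_l)}\Big]\Big)_{l=j,k}.$$

For fixed $u$, the bracket multiplied by $w_s'(u)$ is the affine function $s\mapsto\alpha+s\cdot(\alpha\phi'-g\gamma)$. The leaves $\{u_j=u\}$ and $\{u_k=u\}$ contain discs in two distinct parallel hyperplanes. An affine function that vanishes on both discs is zero, and then $\alpha(u)=0$ and $\gamma(u)=0$. By compactness and the coarea formula, $\|T(\alpha,\gamma)\|\asymp\|\alpha\|+\|\gamma\|$, so Lemma 1 applies.

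At the observed points,

$$\Delta(s_i,u_l(s_i))=\tilde F(As_i,t_l)-F(s_i,t_l)=O(e_i+|\tilde s_i-As_i|).$$

Combine this with (12) and (13). Apply Lemma 1 to $T$, and to (7) with $d=\gamma$ and $d=|\beta|^2$. The result is

$$\|\alpha\|+\|\gamma\|\le C\epsilon+o(1)\|\gamma\|+C\big\||\beta|^2\big\|.$$

By (14), $\|\alpha\|+\|\gamma\|=O(\epsilon)$. By (13), $\Delta^*(u)=\sup_{s\in S}|\Delta(s,u)|$ then has $L^2$ norm $O(\epsilon)$ on $E$.

Finitely many such intervals cover a compact neighborhood $J'\subset D$ of $J$. So $\|\Delta^*\|=O(\epsilon)$ on $J'$. If $J$ contains no turning point, we choose $J'$ and the intervals to contain none, and then also $\|\beta\|=O(\epsilon)$ on $J'$.

*Step 6: conclusion.* For $s\in S$, $\tilde s\in\tilde S$ and $u\in J'$,

$$|\tilde F(\tilde s,w_s(u))-F(s,w_s(u))|\le\Delta^*(u)+C|\tilde s-As|.$$

Apply this to the pairs $(s_i,\tilde s_i)$ and to the pair of their averages, and use (12). Since $\bar s\to0$, eventually $J\subset w_{\bar s}(J')$. The left side of (3) is therefore $O(\epsilon^2)$.

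Similarly, $\tilde w_{\tilde s}(W_0^{-1}(u))=w_s(u)+O(|\beta(u)|+|\tilde s-As|)$. Using this for the pair of averages and then for $(s_i,\tilde s_i)$ gives

$$\tilde w_i^\circ(w_{\bar s}(u))-w_i^\circ(w_{\bar s}(u))=O(|\beta(u)|+\epsilon+|\tilde s_i-As_i|).$$

When $J$ contains no turning point, the mean squared error of the warping functions is thus $O(\epsilon^2)$ as well. This is the required contradiction, and Theorem 3 is proved. ∎
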